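# Limits of random Clifford measurements for pure-state qudit metrology

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measurements given by 3-designs retain at least a quarter of the quantum Fisher information of every pure state. Random Clifford measurements on $n$ qudits of odd prime dimension $q$ are only 2-designs, and the fraction they retain in the worst case was known to lie between $1/(4q-4)$ and $1/(q+1)$. We prove that it exceeds $1/(q+2)$ for every prime $q$ and every $n$. We also prove that it equals $1/(q+1)$ for every $n$ once $q$ exceeds an absolute constant. The exact value for the finitely many remaining odd primes is left open. The bounds $1/(q+2)$ and $1/(q+1)$ also hold for the preservation of trace distance between pure states, and for squared Hellinger distance relative to infidelity. For qubits both of these constants are exactly $1/3$. Finally, adding one Haar-random single-qudit gate raises the worst-case Fisher fraction above $1/2-1/q$.

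## I. Introduction

A randomized measurement can be fixed before the state or the parameters of interest are known. Zhou and Chen [1] showed that this costs little for pure states: the classical Fisher information matrix (CFIM) of any 3-design measurement is at least one quarter of the quantum Fisher information matrix (QFIM). They asked whether 2-designs suffice, and whether estimators other than their local shadow estimator give better constants.

Two recent works address these questions [2, 3]. Following [3], we call the smallest fraction of the QFIM that a measurement retains, over all pure states and directions, its *Fisher floor*. No measurement has floor above $1/2$ [5]. A 2-design in dimension $d$ can have floor of order $1/d$ [2, 3], and the bound of [1] is sharp for general 3-designs [3]. The random Clifford measurement on qubits has floor exactly $1/3$ [2, 3].

The Clifford measurement on qudits remained undetermined. For odd prime $q$, stabilizer states form a 2-design but not a 3-design [7], so the theorem of [1] does not apply. Its proof can be combined with qudit shadow-variance bounds [8], which gives the lower bound $1/(4q-4)$ [3]. The best upper bound is $1/(q+1)$, from an example that uses a single qudit [2]. It was therefore possible that many qudits need up to four times as many samples as one.

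In this work we show that they do not. The worst-case sampling overhead, which is the inverse of the floor, lies between $q+1$ and $q+2$ for every prime $q$ and every $n$ (Theorem 1). It is exactly $q+1$ for all sufficiently large primes (Theorem 2). We then treat pairs of pure states at any distance (Theorem 3). For qubits, this replaces the trace-distance constant $1/6$ of Kueng, Zhu and Gross [4] by the optimal $1/3$.

| Local dimension | Overhead is at least [2] | Previous upper bound [3] | This work |
|---|---|---|---|
| $3$ | $4$ | $8$ | $<4.55$ |
| $5$ | $6$ | $16$ | $<6.74$ |
| $7$ | $8$ | $24$ | $<8.82$ |
| Any odd prime $q$ | $q+1$ | $4q-4$ | $<q+2$ |
| Sufficiently large prime $q$ | $q+1$ | $4q-4$ | $=q+1$ |

*Table I. Worst-case overhead of single-copy random Clifford measurements on pure states. Every entry holds for any number of qudits.*

## II. Informal Overview

A Clifford measurement can be performed one qudit at a time. Each step measures a random Pauli observable and passes the remaining system to a smaller Clifford measurement. A step reads part of the quantum Fisher information, destroys another part, and keeps the rest. Li and Liu used this recursion for qubits [2].

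In dimension $d$, a step reads a fraction of at least about $1/d$. This follows from the 2-design property. The fraction kept is harder to bound, because it is an average of $D/p$. Here $p$ is the probability of the outcome, and $D$ is the Gram determinant of the projected state and its projected derivative. Cauchy–Schwarz reduces the problem to the average of $Dp$. That is a third moment, the order at which qudit stabilizer states stop being a design.

Our main observation is that this particular third moment does not depend on the state. A determinant is antisymmetric in two copies, while the failure of the 3-design property is confined to cyclically invariant vectors. It follows that a step keeps all but about $2q/d$ of the information. These losses are summable, and at least a fraction $(q-1)/(q+1)$ reaches the last qudit.

The exact value requires a stability argument as well. For large $q$, a step that reads little information forces the model close to the span of two stabilizer states. We compare gain and loss directly there.

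## III. Preliminaries

### A. Multi-parameter estimation

For a POVM $M=\{M_s\}$ and vectors $\psi,\phi$, define

$$F_M(\psi,\phi)=\sum_s\frac{(\mathrm{Re}\langle\psi|M_s|\phi\rangle)^2}{\langle\psi|M_s|\psi\rangle}.$$

Terms with zero denominator are omitted throughout, as in [1]. Their numerators also vanish.

Consider a pure-state model $\psi_\theta$ and a direction in parameter space. Let $\phi$ be the component of the directional derivative orthogonal to $\psi_\theta$. In that direction the CFIM $I(M)$ has value $4F_M(\psi_\theta,\phi)$, and the QFIM $J$ has value $4\|\phi\|^2$. Hence the Fisher floor

$$c(M)=\inf_{\psi,\phi\ \mathrm{orthonormal}}F_M(\psi,\phi)$$

is the largest $c$ such that $I(M)\succeq cJ$ for every pure-state model, with any number of parameters.

### B. Clifford measurements

Let $q$ be prime, $d=q^n$ and $\omega=e^{2\pi i/q}$. For odd $q$ and $v=(\xi,\zeta)\in\mathbb F_q^{2n}$, the Weyl operator is

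$$W_v|z\rangle=\omega^{\zeta\cdot(z+\xi/2)}|z+\xi\rangle .$$

For $q=2$, the $W_v$ are the Hermitian Pauli operators. The POVM $M_n$ applies a uniformly random Clifford unitary and measures in the computational basis. Equivalently, its effects are all stabilizer-state projectors with equal weights. We write $c_n=c(M_n)$.

There are $\Lambda=(d^2-1)/(q-1)$ *lines* $\ell=\mathbb F_qv$, with $v\ne0$. Each defines a projective measurement with $q$ *outcomes*

$$\Pi_{\ell,j}=\frac1q\sum_{t\in\mathbb F_q}\omega^{-jt}W_{tv},$$

of rank $d/q$. An unlabelled sum runs over all pairs $(\ell,j)$. We use the following standard facts.

- Clifford unitaries permute the outcomes and act transitively on lines.
- If $\Pi,\Pi'$ belong to lines whose Weyl operators do not commute, then $\Pi'\Pi\Pi'=\Pi'/q$. Thus $\|\Pi\Pi'\|=q^{-1/2}$.
- Pairwise commuting lines lie in an $n$-dimensional commuting subspace $L$, which determines a stabilizer basis. Two distinct vectors of that basis give the same outcome on exactly the lines of a hyperplane of $L$. A hyperplane contains $\nu=(d/q-1)/(q-1)$ lines.

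### C. Previous results

For qubits, $c_n=1/3$ for every $n$ [2, Result 8; 3, Proposition 6]. The Haar-random measurement has floor $1/2$ in every dimension [6]. We use these two results only in Theorem 3 and Corollary 1, respectively. The bound $c_n\le1/(q+1)$ is from [2], and we recall its example in Sec. VII A.

## IV. Arbitrary prime dimension

**Theorem 1.** *For every prime $q$, every $n\ge1$ and every pure-state model, $I(M_n)\succeq\gamma_nJ$, where*

$$\gamma_n=\frac{q^n+1}{q^n-1}\sum_{k=1}^n\frac{(q-1)q^{k-1}}{(q^k+1)^2}>\frac{q^2+1}{q(q+1)^2}>\frac1{q+2}.$$

*In particular, $1/(q+2)<c_n\le1/(q+1)$.*

We prepare three lemmas. Fix orthonormal $\psi,\phi$ and put $\Delta=(|\psi\rangle\langle\phi|+|\phi\rangle\langle\psi|)/2$. For each outcome $\Pi$, let

$$p=\langle\psi|\Pi|\psi\rangle,\qquad x=\mathrm{Tr}(\Pi\Delta),\qquad D=p\,\langle\phi|\Pi|\phi\rangle-|\langle\psi|\Pi|\phi\rangle|^2 .$$

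Thus $D\ge0$ is the determinant of the compression of $\Pi$ to $\mathrm{span}\{\psi,\phi\}$. The information read and the information kept are

$$X=\sum\frac{x^2}{p},\qquad K=\sum\frac Dp .$$

**Lemma 1.** $F_{M_n}(\psi,\phi)\ge(X+c_{n-1}K)/\Lambda$. *For $n=1$ we have $K=0$, and the second term is absent.*

*Proof.* A uniform Clifford unitary $U$ has the same distribution as $(\mathbb 1\otimes U')U$, where $U'$ is an independent uniform Clifford unitary on the last $n-1$ qudits. Splitting an effect into proportional pieces does not change $F$. Therefore

$$F_{M_n}(\psi,\phi)=\mathbb E_U\sum_jF_{M_{n-1}}(\psi_j,\phi_j),\tag{1}$$

where $\psi_j=(\langle j|\otimes\mathbb 1)U\psi$, and likewise for $\phi_j$. The projectors $U^\dagger(|j\rangle\langle j|\otimes\mathbb 1)U$ are the outcomes of a uniformly random line.

When $p>0$, write $\phi_j=\frac{x+iy}{p}\psi_j+\phi_j^\perp$ with $y$ real and $\phi_j^\perp\perp\psi_j$. Then $\|\phi_j^\perp\|^2=D/p$. Expanding the squares gives

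$$F_{M_{n-1}}(\psi_j,\phi_j)=\frac{x^2}p+F_{M_{n-1}}(\psi_j,\phi_j^\perp),$$

since the cross term is proportional to $\mathrm{Re}\langle\psi_j|\phi_j^\perp\rangle=0$. The last term is at least $c_{n-1}D/p$. ∎

The next lemma uses the zero-sum argument of [2].

**Lemma 2.** *If $\mathrm{Tr}A=0$, then for every operator $B$,*

$$\sum\mathrm{Tr}(\Pi A)\,\mathrm{Tr}(\Pi B)=\frac dq\,\mathrm{Tr}(AB).\tag{2}$$

*Moreover,*

$$X\ge\frac dq,\qquad \mu_0:=\sum D=\frac{(d-q)(d+1)}{q(q-1)}.$$

*Proof.* We have $\sum_j\Pi_{\ell,j}^{\otimes2}=q^{-1}\sum_tW_{tv}\otimes W_{-tv}$ and $\sum_vW_v\otimes W_{-v}=d\,\mathrm{SWAP}$. Hence

$$\sum\Pi^{\otimes2}=\frac{(\Lambda-1)\mathbb 1+d\,\mathrm{SWAP}}q .$$

This gives (2). It also gives $\mu_0$, because $D$ is the expectation of $\Pi^{\otimes2}$ in $(\psi\otimes\phi-\phi\otimes\psi)/\sqrt2$.

On each line, $\sum_jp=1$ and $\sum_jx=0$. The second equality implies $\sum_j|x|\ge2\max_j|x|$. By Cauchy–Schwarz,

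$$\sum_j\frac{x^2}{p}\ge\Big(\sum_j|x|\Big)^2\ge2\sum_jx^2 .\tag{3}$$

Summing over lines and using $\mathrm{Tr}\Delta^2=1/2$ gives $X\ge d/q$. ∎

The third lemma replaces the 3-design property. The operators $R_\lambda$ in its proof belong to the Clifford commutant described in [9], whose three-copy structure is studied in [10]. We derive the one relation we need directly.

**Lemma 3.** *For every prime $q$ and all orthonormal $\psi,\phi$,*

$$\mu_1:=\sum Dp=\frac{d^2-q^2}{q^2(q-1)}.$$

*Proof.* Let $\lambda$ range over the nonzero vectors of $\mathbb F_q^3$ with $\lambda_1+\lambda_2+\lambda_3=0$. Define

$$R_\lambda=\frac1d\sum_{v\in\mathbb F_q^{2n}}W_{\lambda_1v}\otimes W_{\lambda_2v}\otimes W_{\lambda_3v},\qquad R=\sum_\lambda R_\lambda .$$

Expanding the projectors, and counting each line through its $q-1$ nonzero vectors, gives

$$\sum\Pi^{\otimes3}=\frac{(d^2-q^2)\mathbb 1+dR}{q^2(q-1)}.\tag{4}$$

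Let $C$ be the cyclic shift of the three copies. We claim that $CR_\lambda C=R_\lambda$. For $q=2$ this holds because each $R_\lambda$ is a transposition.

For odd $q$, summing over $\zeta$ shows that $R_\lambda$ is the $n$-fold tensor power of $\sum_{(y,z)\in T}|z\rangle\langle y|$, where

$$T=\{(y,z)\in\mathbb F_q^3\times\mathbb F_q^3:\ z-y\in\mathbb F_q\lambda,\ \ \lambda\cdot(y+z)=0\}.$$

It suffices to show that $T$ is preserved by the bijection $y'_i=y_{i+1}$, $z'_i=z_{i-1}$, with indices modulo 3. Write an element of $T$ as $y=w-t\lambda$, $z=w+t\lambda$ with $\lambda\cdot w=0$. Then

$$z'-y'=(1,1,1)\times w-t\lambda .$$

Both $(1,1,1)$ and $w$ lie in the plane $\lambda^\perp$, so their cross product is a multiple of $\lambda$. Furthermore,

$$\lambda\cdot(y'+z')=\sum_i\lambda_i(w_{i+1}+w_{i-1})+t\sum_i\lambda_i(\lambda_{i-1}-\lambda_{i+1})=-\lambda\cdot w=0 .$$

This proves the claim.

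The set of vectors $\lambda$ is permutation invariant, so $R$ commutes with $C$. The claim then gives $RC^2=R$, and hence $RC=R$. Consequently $R$ annihilates

$$\Xi=\psi\otimes\phi\otimes\psi-\phi\otimes\psi\otimes\psi ,$$

whose two terms are cyclic shifts of each other. Since $Dp=\langle\psi\otimes\phi\otimes\psi|\Pi^{\otimes3}|\Xi\rangle$, the lemma follows from (4). ∎

*Proof of Theorem 1.* Put $g_k=(q^k-1)/(q^k+1)$. For $n\ge2$, Cauchy–Schwarz gives

$$\frac K\Lambda\ge\frac{\mu_0^2}{\Lambda\mu_1}=\frac{(d-q)(d+1)}{(d+q)(d-1)}=\frac{g_{n-1}}{g_n}.$$

Combining this with Lemmas 1 and 2, we obtain

$$g_nc_n\ge g_{n-1}c_{n-1}+\frac{(q-1)q^{n-1}}{(q^n+1)^2}.\tag{5}$$

This also holds for $n=1$, where $g_0=0$. Telescoping gives $c_n\ge\gamma_n$.

To estimate $\gamma_n$, write it as a weighted mean,

$$\gamma_n=\sum_{k=1}^n\frac{g_k-g_{k-1}}{g_n}\,\rho_k,\qquad\rho_k=\frac{q^{k-1}+1}{2(q^k+1)}.\tag{6}$$

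The numbers $\rho_k$ decrease from $\rho_1=1/(q+1)$ and stay above $1/(2q)$. The weight of $\rho_1$ exceeds $g_1$. Therefore

$$\gamma_n>\frac{g_1}{q+1}+\frac{1-g_1}{2q}=\frac{q^2+1}{q(q+1)^2}.$$

This exceeds $1/(q+2)$ because $(q^2+1)(q+2)=q(q+1)^2+2$. The upper bound is proved in Sec. VII A. ∎

By (6), $\gamma_n$ decreases with $n$. The numerical entries of Table I are obtained from its limit.

## V. Large prime dimension

**Theorem 2.** *There is an absolute constant $q_0$ such that $c_n=1/(q+1)$ for every prime $q\ge q_0$ and every $n\ge1$.*

Thus, for these primes, no pure-state model on many qudits is worse than the worst model on one qudit. We do not compute $q_0$.

*Proof.* The case $n=1$ follows from Theorem 1, since $\gamma_1=1/(q+1)$. By Lemma 1 and induction, it suffices to prove $(q+1)X+K\ge\Lambda$ for $n\ge2$. The identity $1/p=2q-q^2p+(qp-1)^2/p$ gives

$$K=2q\mu_0-q^2\mu_1+G=\Lambda-(2d-q+1)+G,\qquad G=\sum\frac{D(qp-1)^2}{p}.$$

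Every term of $G$ is nonnegative, and our goal becomes

$$(q+1)X+G\ge2d-q+1.\tag{7}$$

We may therefore assume $X<2d/q$. Below, $o(1)$ denotes a quantity bounded in absolute value by a function of $q$ alone that tends to zero. All estimates are thus uniform in $n,\psi,\phi$.

Put $e=(\psi+\phi)/\sqrt2$ and $f=(\psi-\phi)/\sqrt2$, so that $\Delta=(|e\rangle\langle e|-|f\rangle\langle f|)/2$. For each outcome let $a=\langle e|\Pi|e\rangle$ and $b=\langle f|\Pi|f\rangle$. Then $x=(a-b)/2$ and $p\le a+b$. By (2),

$$\sum(p-1/q)^2=\sum(a-1/q)^2=\sum(b-1/q)^2\le d/q.\tag{8}$$

**Step 1: every $a$ and $b$ is close to 0 or 1.** Fix an outcome $\Pi_0$ and let $O=\Pi_0\Delta(\mathbb 1-\Pi_0)$. This operator is traceless and has rank at most two. For each outcome put $\kappa=\mathrm{Tr}(\Pi O)$.

If the lines of $\Pi$ and $\Pi_0$ commute, then $\kappa=0$. Otherwise

$$|\kappa|\le\|\Pi\Pi_0\|\,\|O\|_1\le\sqrt{2/q}\,\|O\|_2 .$$

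By (2), $\sum x\kappa=\sum|\kappa|^2=(d/q)\|O\|_2^2$. Splitting $p=1/q+(p-1/q)$ and using Cauchy–Schwarz with (8), we get

$$\sum p|\kappa|^2\le\Big(\frac1q+\sqrt{\frac2q}\Big)\frac dq\|O\|_2^2 .$$

Since $|\sum x\kappa|^2\le X\sum p|\kappa|^2$, it follows that $\|O\|_2^2\le2(1/q+\sqrt{2/q})$. Direct evaluation at $\Pi_0$ gives

$$4\|O\|_2^2=a(1-a)+b(1-b)+2|\langle e|\Pi_0|f\rangle|^2 .$$

Hence there is $s=o(1)$, with $s\ge1/q$, such that every $a$ and every $b$ lies in $[0,s]\cup[1-s,1]$.

**Step 2: $e$ and $f$ are close to stabilizer states.** Call an outcome an *$e$-outcome* if $a\ge1-s$ and $b\le s$. Define $f$-outcomes symmetrically. By (2),

$$\sum x(a-1/q)=\frac d{2q}.$$

There are three kinds of terms.

- Outcomes with $a,b\le s$ have $p\le2s$. By Cauchy–Schwarz and (8), together they contribute at most $\sqrt{2sXd/q}=o(1)\,d/q$.
- By (8), at most $(d/q)(1-2s)^{-2}$ outcomes have $b\ge1-s$. Each contributes at most $s$.
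- Each $e$-outcome contributes at most $1/2$.

There are therefore at least $(1-o(1))d/q$ $e$-outcomes, and they lie on distinct lines. Any two of them satisfy

$$|\langle e|\Pi\Pi'|e\rangle|\ge1-s-\sqrt s>q^{-1/2},$$

so their lines commute. Let $L_e$ be an $n$-dimensional commuting subspace containing these lines.

Let $\rho$ be the state $|e\rangle\langle e|$ dephased in the basis of $L_e$. Apply (2) with $A=B=\rho-\mathbb 1/d$ and keep only the $e$-outcomes. This gives $\mathrm{Tr}\rho^2\ge1-o(1)$. Hence some vector $e_0$ of that basis, with a suitable phase, satisfies $\|e-e_0\|=o(1)$. We obtain $L_f$ and $f_0$ in the same way.

**Step 3: the case $L_e\ne L_f$.** The intersection $L_e\cap L_f$ contains at most $\nu=o(1)\,d/q$ lines. So at least $(2-o(1))d/q$ lines carry an $e$-outcome or an $f$-outcome. By (3), each contributes at least $(1-2s)^2$ to $X$. Thus

$$(q+1)X\ge(2-o(1))d .$$

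For each line $\ell\subset L_e$, let $\Pi_\ell$ be its outcome that fixes $e_0$. This outcome has $p\ge|\langle e_0|\psi\rangle|^2=1/2-o(1)$.

The positive operator $\sum_{\ell\subset L_e}\Pi_\ell^{\otimes2}$ has eigenvalue $\nu\ge d/q^2$ on $e_0\otimes y$ and on $y\otimes e_0$, for every other basis vector $y$. The vector $(e\otimes f-f\otimes e)/\sqrt2$ is within $o(1)$ of the span of these eigenvectors. The determinants $D$ of the outcomes $\Pi_\ell$ therefore sum to at least $(1-o(1))d/q^2$. Using $1/p\ge1$, we find

$$G\ge(1/4-o(1))d .$$

This proves (7) for large $q$.

**Step 4: the case $L_e=L_f$.** Since $e\perp f$, the basis vectors $e_0,f_0$ are distinct. After a Clifford unitary, they are $|00\cdots0\rangle$ and $|10\cdots0\rangle$ up to phases. Let $P$ project onto $\mathbb C^q\otimes|0\cdots0\rangle$, and put

$$\sigma=\|(\mathbb 1-P)e\|^2+\|(\mathbb 1-P)f\|^2=o(1).$$

First consider the $\nu$ lines with $\xi=0$ and $\zeta_1=0$. Each has an outcome $\Pi\succeq P$, for which $p\ge1-\sigma$ and $D\ge1-\sigma$. These outcomes give

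$$G\ge\nu(1-\sigma)(q-1-q\sigma)^2\ge(q-1)(d/q-1)-5\sigma d,\tag{9}$$

where we used $q\le2(q-1)$ and $(1-\sigma)(1-2\sigma)^2\ge1-5\sigma$.

Next call a line *transverse* if $(\xi_2,\dots,\xi_n)\ne0$. Its outcomes satisfy $P\Pi P=P/q$, and so

$$p\le\varepsilon:=(q^{-1/2}+\sqrt\sigma)^2=o(1).$$

View $\Delta$ as a block matrix indexed by the computational basis of qudits $2,\dots,n$. Let $\Delta'$ be obtained by deleting the diagonal blocks. Then $\mathrm{Tr}(\Pi\Delta')$ equals $x$ on transverse lines and vanishes on the others.

The Gram matrix of $Pe,Pf$ is at least $(1-\sigma)\mathbb 1$, so $\|P\Delta(\mathbb 1-P)\|_2^2\ge\sigma(1-\sigma)/4$. By (2),

$$\sum_{\rm transverse}x^2=\frac dq\|\Delta'\|_2^2\ge\frac{2d}q\|P\Delta(\mathbb 1-P)\|_2^2\ge\frac{\sigma d}{4q}.$$

Using $p\le\varepsilon$ on transverse lines and (3) on the others, we obtain

$$X\ge\frac dq+\Big(\frac1\varepsilon-2\Big)\frac{\sigma d}{4q}.\tag{10}$$

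Equations (9) and (10) give

$$(q+1)X+G\ge2d-q+1+\frac{\sigma d}4\Big(\frac1\varepsilon-22\Big).$$

For large $q$ we have $\varepsilon\le1/22$, and (7) follows. ∎

## VI. Pure states at finite distance

Fisher information concerns infinitesimally close states. We now compare arbitrary unit vectors $\psi,\chi$. Let $\iota=1-|\langle\psi|\chi\rangle|^2$ be their infidelity, so that their trace distance is $\sqrt\iota$. Let $P_\psi,P_\chi$ be their outcome distributions under $M_n$. Define $\tau_n$ and $h_n$ as the largest constants such that, for all pairs,

$$\frac12\sum_s|P_\psi(s)-P_\chi(s)|\ge\tau_n\sqrt\iota,\qquad H(\psi,\chi):=\sum_s\Big(\sqrt{P_\psi(s)}-\sqrt{P_\chi(s)}\Big)^2\ge h_n\iota .$$

**Theorem 3.** *For every prime $q$ and every $n\ge1$, both $\tau_n$ and $h_n$ lie in $[\gamma_n,\,1/(q+1)]$. For primes $q\ge q_0$, $\tau_n=1/(q+1)$. For qubits, $\tau_n=h_n=1/3$.*

Global separation and discrimination guarantees are derived from Fisher floors in [3], which also gives a sharp Hellinger bound for general 3-designs. Here we need arguments that lose no constant for $M_n$. The upper bounds are proved in Sec. VII A.

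*Proof of the lower bounds.* We first show $\tau_n\ge c_n$. The difference of two pure states is $\sqrt\iota\,(|e\rangle\langle e|-|f\rangle\langle f|)$ for some orthonormal $e,f$. It therefore suffices to treat the pair $e,f$.

Put $\psi_\theta=(e+e^{i\theta}f)/\sqrt2$ and $\phi_\theta=(e-e^{i\theta}f)/\sqrt2$. A rank-one effect with probabilities $a,b$ on $e,f$ contributes

$$\frac{(a-b)^2}{2\big(a+b+2\sqrt{ab}\cos(\theta+\theta_0)\big)}$$

to $F_{M_n}(\psi_\theta,\phi_\theta)$, for some phase $\theta_0$. By the Poisson integral, its average over $\theta$ is $|a-b|/2$. The total variation distance between $P_e$ and $P_f$ thus equals the average of $F_{M_n}(\psi_\theta,\phi_\theta)$, which is at least $c_n$. The claims about $\tau_n$ now follow from Theorems 1 and 2 and the known qubit floor.

For $h_n$, assume $\iota>0$. For each outcome put

$$p=\langle\psi|\Pi|\psi\rangle,\qquad r=\langle\chi|\Pi|\chi\rangle,\qquad u=\sqrt{pr}.$$

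Let $D$ be the determinant of the compression of $\Pi$ to $\mathrm{span}\{\psi,\chi\}$. Lemmas 2 and 3 apply with either $\psi$ or $\chi$ as the first vector of an orthonormal basis of this span. Hence $\sum D=\mu_0$ and $\sum Dp=\sum Dr=\mu_1$.

Decompose the measurement as in (1). When $u>0$, the normalized projected states have infidelity $\iota D/u^2$. The outcome therefore contributes at least $(\sqrt p-\sqrt r)^2+h_{n-1}\iota D/u$.

Put $B_\ell=\sum_ju$. On each line,

$$\sum_j(\sqrt p-\sqrt r)^2=(1-B_\ell^2)+(1-B_\ell)^2 .$$

Cauchy–Schwarz and the zero-sum argument give

$$1-B_\ell^2\ge\frac14\Big(\sum_j|p-r|\Big)^2\ge\frac12\sum_j(p-r)^2 .$$

Summing over lines with (2), we find

$$\Lambda H(\psi,\chi)\ge\frac{\iota d}q+\sum_\ell(1-B_\ell)^2+h_{n-1}\,\iota\sum\frac Du .\tag{11}$$

The last term is absent for $n=1$. For $n\ge2$, the inequality $u\le(p+r)/2$ and Cauchy–Schwarz give $\sum D/u\ge\mu_0^2/\mu_1$. So $h_n$ satisfies the recursion (5), and $h_n\ge\gamma_n$. Appendix A uses the middle term of (11) to prove $h_n\ge1/3$ for qubits. ∎

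## VII. Examples

### A. Fidelity estimation

This example is the encoded qubit of [2]. Projecting the last $n-1$ qudits of a stabilizer state onto $|0\cdots0\rangle$ gives zero or a multiple of a one-qudit stabilizer state. By Clifford invariance, $M_n$ therefore acts on $\mathbb C^q\otimes|0\cdots0\rangle$ as $M_1$, up to splitting of effects. The POVM $M_1$ is a uniform choice among $q+1$ mutually unbiased bases.

Consider $\psi_\theta=\sqrt\theta\,|0\rangle+\sqrt{1-\theta}\,|1\rangle$, where $\theta$ is the fidelity with $|0\rangle$. In each of the $q$ bases unbiased to the computational basis, $\psi_\theta$ and $\psi_{1-\theta}$ have the same distribution. This has three consequences.

- At $\theta=1/2$ only the computational basis carries information, and it attains the quantum value. Hence $c_n\le1/(q+1)$.
- The pair $\psi_0,\psi_1$ gives $\tau_n\le1/(q+1)$.
- For the pair $\psi_\theta,\psi_{1-\theta}$ we have $H/\iota=2/[(q+1)(\sqrt\theta+\sqrt{1-\theta})^2]$. Letting $\theta\to1/2$ gives $h_n\le1/(q+1)$.

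### B. Other stabilizer measurements

Suppose the effects of a POVM $M$ are nonnegative combinations of stabilizer-state projectors. Refining $M$ into those projectors can only increase $F$, which then becomes linear in their weights. Averaging over all Clifford images of the pair from Sec. VII A makes the weights uniform, so $c(M)\le1/(q+1)$.

Uniform Clifford sampling is thus optimal in this class for $q\ge q_0$. For every prime it is optimal within a factor $(q+2)/(q+1)$.

### C. One non-Clifford gate

**Corollary 1.** *Let $q$ be prime and $n\ge1$. Apply a uniform Clifford unitary, then a Haar-random unitary on the last qudit, and measure in the computational basis. The Fisher floor exceeds*

$$\frac12-\frac{q-1}{q(q+1)}\ \ge\ \frac13 .$$

*Proof.* The proofs of Lemma 1 and of (5) apply unchanged to this measurement for $n\ge2$. The one-qudit floor is now $1/2$. We may therefore replace $\rho_1$ by $1/2$ in (6). The resulting mean exceeds $g_1/2+(1-g_1)/(2q)$, which is the stated value. ∎

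For comparison, Ref. [2] proves a floor of $1/15$ with one fixed magic gate. With a Haar-random gate, the floor tends to the universal limit $1/2$ as $q$ grows, uniformly in $n$.

## VIII. Conclusions and outlook

For pure states, the worst-case overhead of random Clifford measurements lies in $[q+1,q+2)$ for every prime $q$ and any number of qudits. It equals $q+1$ for all sufficiently large primes. For large $q$ almost all of the loss occurs at the last qudit, which is why a single local gate removes it.

We have not proved $c_n=1/(q+1)$ for $n\ge2$ and odd primes below $q_0$. We expect it to hold, but the stability argument of Sec. V does not reach small primes, and qutrits are the most interesting remaining case. The exact Hellinger constant for odd $q$ and $n\ge2$ is also open. Finally, it would be useful to extend Lemma 3 to the low-rank mixed states considered in [1].

## References

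[1] S. Zhou and S. Chen, *Randomized measurements for multi-parameter quantum metrology*, PRX Quantum **7**, 010314 (2026); arXiv:2502.03536.

[2] W. Li and J. Liu, *The exact information cost of randomized measurements in quantum metrology*, arXiv:2611.00599.

[3] Z. Yang, B. Xiao and H. Zhu, *Sharp uniform Fisher information bounds from projective designs*, arXiv:2611.17288.

[4] R. Kueng, H. Zhu and D. Gross, *Distinguishing quantum states using Clifford orbits*, arXiv:1609.08595.

[5] R. D. Gill and S. Massar, *State estimation for large ensembles*, Phys. Rev. A **61**, 042312 (2000).

[6] M. Hayashi, *Asymptotic estimation theory for a finite-dimensional pure state model*, J. Phys. A **31**, 4633 (1998).

[7] R. Kueng and D. Gross, *Qubit stabilizer states are complex projective 3-designs*, arXiv:1510.02767.

[8] C. Mao, C. Yi and H. Zhu, *Qudit shadow estimation based on the Clifford group and the power of a single magic gate*, Phys. Rev. Lett. **134**, 160801 (2025).

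[9] D. Gross, S. Nezami and M. Walter, *Schur–Weyl duality for the Clifford group with applications*, Commun. Math. Phys. **385**, 1325 (2021).

[10] H. Zhu, C. Mao and C. Yi, *Third moments of qudit Clifford orbits and 3-designs based on magic orbits*, arXiv:2410.13575.

[11] H. Zhu, R. Kueng, M. Grassl and D. Gross, *The Clifford group fails gracefully to be a unitary 4-design*, arXiv:1609.08172.

## Appendix A: The Hellinger constant for qubits

Let $q=2$. We first show that, for orthonormal $\psi,\phi$,

$$\mu_2:=\sum Dp^2=\frac{(d-2)(d+4)}8.\tag{A1}$$

For a Pauli operator $W$, put

$$\alpha=\langle\psi|W|\psi\rangle,\qquad\beta=\langle\phi|W|\phi\rangle,\qquad Q=\alpha\beta-|\langle\psi|W|\phi\rangle|^2 .$$

The two outcomes of $W$ contribute $[(1+Q)(1+\alpha^2)+2\alpha(\alpha+\beta)]/8$ to $\mu_2$. Summing over all $W$, including the identity, Parseval's identity gives $\sum_W\alpha^2=d$, $\sum_W\alpha\beta=0$ and $\sum_WQ=-d$.

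It remains to show $\sum_WQ\alpha^2=0$. We use the four-copy operator $\Omega=\sum_WW^{\otimes4}$ of [11]. For one qubit, its range is spanned by the vectors $|z\rangle+|\bar z\rangle$, where $z$ has even weight and $\bar z$ is its complement. The permutation $(12)(34)$ fixes each of these vectors. Taking tensor powers, it fixes the range of $\Omega$ for every $n$.

Hence $\Omega$ annihilates $(\psi\otimes\phi-\phi\otimes\psi)\otimes\psi\otimes\psi$, which is odd under that permutation. This gives $\sum_WQ\alpha^2=0$. The total over all $W$ is thus $(d^2+2d)/8$. Removing the identity term, which equals 1, proves (A1).

Now return to the notation of (11), and let $k(p)=5-8p+4p^2$. Then

$$\sum D\,\frac{k(p)+k(r)}2=5\mu_0-8\mu_1+4\mu_2=\Lambda-\frac{3d}2.\tag{A2}$$

We claim that on each line, with $\eta=1-B_\ell$,

$$\iota\sum_jD\Big(\frac{k(p)+k(r)}2-\frac1u\Big)\le2\eta^2.\tag{A3}$$

Since $0\le\iota D\le u^2$, each outcome contributes at most the positive part of

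$$\Gamma=u^2\,\frac{k(p)+k(r)}2-u=-u(1-u)t^2+8u^2\delta(t+\delta),$$

where $t=2u-1$ and $\delta=(p+r)/2-u\ge0$.

At least one of the two outcomes has $p+r\le1$. For that outcome $t+\delta=u+(p+r)/2-1\le0$, so $\Gamma\le0$.

For the other outcome put $u'=\sqrt{(1-p)(1-r)}$, so that $\eta=1-u-u'$. Then

$$2\delta=(1-u)^2-u'^2=\eta(1-u+u')\le2\eta(1-u).$$

For fixed $u$, $\Gamma$ is convex in $\delta$ and nonpositive at $\delta=0$. At $\delta=\eta(1-u)$ it equals

$$u(1-u)\big[-t^2+8u\eta t+8u(1-u)\eta^2\big]\le8u^2(1-u^2)\eta^2\le2\eta^2,$$

where we used $-t^2+8u\eta t\le16u^2\eta^2$. This proves (A3).

Assume inductively that $h_{n-1}\ge1/3$. No assumption is needed for $n=1$, where $D=0$. Equations (11), (A2) and (A3) give

$$\Lambda H(\psi,\chi)\ge\frac{\iota d}2+\frac\iota3\Big(\Lambda-\frac{3d}2\Big)+\frac13\sum_\ell(1-B_\ell)^2\ge\frac{\Lambda\iota}3 .$$

Hence $h_n\ge1/3$ for every $n$. ∎
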